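# The Price of Revising Goals in Multi-Outcome Adaptive Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile health applications record many outcomes per person, and people revise their goals after seeing those records. Mandyam et al. (2024) model this setting as a linear contextual bandit with a shared outcome model and user-defined utilities, each depending on a single outcome. We ask what revision costs when a goal can be any bounded function of all $M$ outcomes together. Suppose that $P$ users set their goals $T$ times, with $d$ features, $2\le A\le d$ interventions, and $N=PT\ge d^2$ decisions. We prove that the minimax regret is, up to logarithmic factors,

$$\min\Big\{N,\ \sqrt{dN\,\min\{T,\sqrt{MA}\}}\Big\}.$$

When goals are fixed in advance, the number of outcomes costs only logarithmic factors. For up to $\sqrt{MA}$ revisions, it is minimax optimal to discard all data at every revision. Further revisions are free, so the regret never grows faster than the fourth root of $M$. In contrast, a single revision can make the regret of Thompson sampling grow as $\sqrt M$. For $A>d$, the same formula holds with $d$ in place of $A$, up to an additive term that is polylogarithmic in $N$.

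**Data and Code Availability.** This work is theoretical and uses no data or code.

## 1. Introduction

Health goals often involve several measurements at once. A person may want to walk more without sleeping less, or to keep most of a panel of readings within range. Goals also respond to experience: after reading a month of tracking data, a person may choose a new goal because of what the data appear to show.

Mandyam et al. (2024) proposed a framework in which users share a linear model of outcomes but supply their own utilities, which may change at any time. Because the learner models outcomes and not rewards, it can apply old data to each new goal. Their reward is a weighted sum of Lipschitz functions of single outcomes. Their regret bound is logarithmic in the number of outcomes and does not depend on how often goals change.

Joint goals introduce a difficulty. Even if every outcome is estimated well, some combination of outcomes is estimated badly, and a goal chosen after seeing the data can depend on that combination. We therefore ask: **how much are old data worth to a goal that was chosen after seeing them?**

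Our contributions are:

1. We determine the minimax regret, up to logarithmic factors, jointly in the numbers of users, revisions, outcomes, features and interventions. The answer is complete when $A\le d$ and $N\ge d^2$. The condition $A\le d$ holds in both simulators of Mandyam et al. For $A>d$ the answer is complete at long horizons.
2. We give an algorithm with regret $\widetilde O((MA)^{1/4}\sqrt{dN})$ for $A\le d$, under unlimited revision and with no continuity assumption on goals. Its average regret is small once $N$ exceeds $d\sqrt{MA}$ by logarithmic factors, although the model has $dM$ unknown parameters.
3. We show that one revision can give Thompson sampling linear regret in a setting where the minimax regret is $\widetilde O(\sqrt N)$.

## 2. Related Work

For scalar linear rewards and action sets fixed in advance, layered elimination achieves regret $\widetilde O(\sqrt{dN})$ (Auer, 2002; Chu et al., 2011). The closest work to ours is Jin (2026), which proves that fully adaptive action sets raise the minimax rate to $\min\{A,d\}^{1/4}\sqrt{dN}$, up to logarithms. We use three of its ideas: experts indexed by lists of corrections, a bonus that charges uncertainty to the action played, and a lower bound that hides an action correlated with the posterior error among identically distributed decoys. Indexing experts by their mistakes goes back to Ben-David et al. (2009). Like Jin, we aggregate experts with the estimators of Neu (2015) and Zimmert and Lattimore (2022).

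These results do not determine the dependence on $M$ or on the number of revisions. For linear goals and $A\le d$, applying Jin's theorem to the $dM$ entries of the model gives $\widetilde O(A^{1/4}\sqrt{MdN})$. Confidence ellipsoids (Abbasi-Yadkori et al., 2011) give $\widetilde O(\sqrt{(M+d)dN})$. In the different setting of tabular reinforcement learning with adversarial preferences, Wu et al. (2021) also report a square-root dependence on the number of objectives. We obtain a fourth root, for arbitrary bounded goals, and show that it is optimal. To our knowledge, the dependence on the number of revisions is new even for $M=1$.

Overfitting through adaptively chosen questions is the subject of adaptive data analysis (Dwork et al., 2015; Elder, 2016). The usual remedy is to hide the data from the analyst, whereas our users may see every outcome. We borrow the multiplicative-weights correction of Hardt and Rothblum (2010), and apply it to distributions over *virtual* data sets. To evaluate a goal on such a data set, we use the classical unbiased estimator of a Gaussian probability (Kolmogorov, 1950). A related $\sqrt M$ threshold appears in Gaussian sample amplification (Axelrod et al., 2020).

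## 3. Preliminaries

There are $P$ users and $T$ time steps. Within a step, users are served one after another, and we index the resulting rounds by $n\in[N]$, where $N=PT$. The unknown parameter is a matrix $\Theta\in\mathbb R^{M\times d}$ whose rows have norm at most one.

In round $n$ the learner sees a *menu* $(\phi_{n,a},U_{n,a})_{a\in[A]}$. Each feature $\phi_{n,a}\in\mathbb R^d$ has norm at most one, and each utility $U_{n,a}:\mathbb R^M\to[0,1]$ is measurable. The learner chooses $a_n$ and observes

$$y_n=\Theta\phi_n+\varepsilon_n,\qquad \phi_n=\phi_{n,a_n},$$

where $\varepsilon_n\sim\mathcal N(0,I_M)$ is fresh noise. Throughout, $\xi$ denotes an independent $\mathcal N(0,I_M)$ vector. The expected reward of action $a$ is

$$r_n(a)=F_{n,a}(\Theta\phi_{n,a}),\qquad F_{n,a}(\mu)=\mathbb E\,U_{n,a}(\mu+\xi).$$

All $P$ menus of a time step are chosen at the start of that step. They may be any measurable, possibly randomized, function of $\Theta$ and of everything that happened in earlier steps. Thus $T=1$ describes goals fixed in advance, and $P=1$ describes revision after every observation. The regret is

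$$R=\mathbb E\sum_{n=1}^N\Big(\max_a r_n(a)-r_n(a_n)\Big).$$

The minimax regret $R^\star$ is the infimum over learners of the supremum of $R$ over $\Theta$ and menu rules. This is a worst-case criterion, whereas Mandyam et al. average over a known prior.

We assume $A,d\ge2$ and write

$$K=\min\{A,d\},\qquad \Lambda=\log(4NAM),\qquad \Gamma=d\Lambda .$$

The letters $c,C$ denote positive absolute constants, $\Phi$ is the standard normal distribution function, and $\mathbf e_j$ is a standard basis vector.

## 4. Methods

We give one algorithm for infrequent revision and one for frequent revision. We then show that the better of the two is optimal.

**Algorithms.** Both algorithms use the following identity. Suppose that $\phi=\sum_jc_j\phi_j$ and that $Z_j\sim\mathcal N(\Theta\phi_j,I_M/w)$ are independent, with $\|c\|^2\le w$. Then

$$\sum_jc_jZ_j+\sqrt{1-\|c\|^2/w}\;\xi\ \sim\ \mathcal N(\Theta\phi,I_M).\tag{1}$$

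The estimation noise stands in for part of the outcome noise. Any bounded goal can therefore be evaluated without bias, however large $M$ is.

> **Algorithm 1: Elimination with restarts**
>
> Let $S=\lceil\log_2P\rceil+1$ and $\gamma=\sqrt{2\log(2SAP^2)}$. At the start of each time step, empty the sets $\Psi_1,\dots,\Psi_S$. In round $n$, make all actions active and, for $s=1,\dots,S$:
>
> 1. Let $V=I_d/M+\sum_{j\in\Psi_s}\phi_j\phi_j^\top$. If an active action has $\gamma\|\phi_{n,a}\|_{V^{-1}}>2^{-s}$, play it, add $n$ to $\Psi_s$, and end the round.
> 2. Otherwise, for each active $a$, set $c_j=\phi_j^\top V^{-1}\phi_{n,a}$ and
> $$\hat r_a=\mathbb E_\xi\,U_{n,a}\Big(\sum_{j\in\Psi_s}c_jy_j+\sqrt{1-\|c\|^2}\,\xi\Big).$$
> Deactivate every action whose estimate is more than $2^{1-s}$ below the largest.
>
> If all $S$ levels are passed, play an active action. Break all ties by index.

A revised goal can depend on the noise in the real outcomes, so (1) cannot be applied to old data. Our second algorithm applies it to virtual outcomes. These are only variables of integration, so no user can observe them.

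Put $\phi_{1-j}=\mathbf e_j$ for $j\in[d]$, and define

$$V_n=\sum_{j=1-d}^{n-1}\phi_j\phi_j^\top,\qquad \hat\Theta_n=\Big(\sum_{j=1}^{n-1}y_j\phi_j^\top\Big)V_n^{-1},\qquad u_{n,a}=\|\phi_{n,a}\|_{V_n^{-1}}^2\le1 .$$

Let $\mathcal W=\{2^{-l}:0\le l\le\lceil\log_2N\rceil\}$, and let $w_{n,a}$ be the smallest element of $\mathcal W$ that is at least $u_{n,a}$. With $c_j=\phi_j^\top V_n^{-1}\phi_{n,a}$, define the following function of $z=(z_j)_{1-d\le j<n}$, where each $z_j\in\mathbb R^M$:

$$g_{n,a}(z)=\mathbb E_\xi\,U_{n,a}\Big(\sum_jc_jz_j+\sqrt{1-u_{n,a}/w_{n,a}}\;\xi\Big)\in[0,1].$$

The tolerances, bonuses and learning rate are

$$\beta^2=\Lambda\sqrt{MK},\qquad \alpha_{n,a}=\beta\sqrt{w_{n,a}},\qquad b_{n,a}=\min\{1,2\alpha_{n,a}\},$$

$$H=4d\Lambda^2\sqrt{M/K},\qquad \eta=\sqrt{H/(KN)}.$$

An *expert* $e$ is a finite list of corrections $(n,a,s)\in[N]\times[A]\times\{\pm1\}$. Its initial weight is $\pi(e)=\frac12(4NA)^{-|e|}$, and these weights sum to one. For each $w\in\mathcal W$, the expert keeps a distribution $\mathsf Q_w^e$ over virtual outcomes, initially $\bigotimes_{j=1-d}^{0}\mathcal N(0,I_M/w)$.

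> **Algorithm 2: Exponential weights with virtual outcomes** (for $A\le d$)
>
> In round $n$:
>
> 1. Each expert processes its corrections for round $n$ in order. For $(n,a,s)$, it multiplies $\mathsf Q^e_{w_{n,a}}$ by $\exp(4s\alpha_{n,a}g_{n,a})$ and renormalizes.
> 2. Each expert predicts $\hat r_n^e(a)=\int g_{n,a}\,d\mathsf Q^e_{w_{n,a}}$ and recommends $a_n^e=\arg\max_a\{\hat r_n^e(a)+\alpha_{n,a}\}$.
> 3. Let $p_{n,a}$ be the fraction of the total weight recommending $a$. Draw $a_n\sim p_n$ and observe $y_n$.
> 4. Set $\ell_n=1-\frac12\big(U_{n,a_n}(y_n)+b_{n,a_n}\big)$ and $\hat\ell_{n,a}=\ell_n\mathbf 1\{a_n=a\}/(p_{n,a}+\eta)$. Multiply the weight of $e$ by $\exp(-\eta\hat\ell_{n,a_n^e})$.
> 5. Replace every $\mathsf Q^e_w$ by $\mathsf Q^e_w\otimes\mathcal N(\hat\Theta_n\phi_n,I_M/w)$.

**Theoretical results.** Define

$$\mathcal R=\min\Big\{N,\ \sqrt{dN\min\{T,\sqrt{MK}\}}\Big\}.$$

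**Theorem 1.** *If $N\ge d^2$, then*

$$\frac{c\,\mathcal R}{\log(2K)}\ \le\ R^\star\ \le\ C\Lambda\,\mathcal R+C\,d(M+d)\Lambda^2\,\mathbf 1\{A>d\text{ and }T>\sqrt{Md}\}.$$

Theorem 1 follows from the trivial bound $R\le N$ and the next three results. Their proofs are in Appendices A–D.

**Theorem 2.** *Algorithm 1 has regret at most $C\Lambda T\sqrt{dP}=C\Lambda\sqrt{dNT}$.*

**Theorem 3.** *(a) If $A\le d$, Algorithm 2 has regret at most $19\Lambda(MA)^{1/4}\sqrt{dN}$.*

*(b) If $A>d$, a variant of Algorithm 2 has regret at most $C\Lambda(Md)^{1/4}\sqrt{dN}+Cd(M+d)\Lambda^2$.*

**Theorem 4.** *If $N\ge d^2$, then $R^\star\ge c\,\mathcal R/\log(2K)$, even when every nonzero utility is the indicator of a halfspace. If $M\ge K$, this holds with i.i.d. contexts and a fixed feature map, so that only the goals adapt.*

The fourth root comes from a balance between two costs. We show that some expert is accurate on every goal, to about $\beta\sqrt{u_{n,a}}$, while using only $\widetilde O(Md/\beta^2)$ corrections. Tolerating this error costs $\widetilde O(\beta\sqrt{dN})$, and competing with that expert costs $\widetilde O(\sqrt{MKdN}/\beta)$. The two costs agree at $\beta\approx(MK)^{1/4}$.

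## 5. Example: Thompson Sampling After One Revision

The algorithm of Mandyam et al. extends directly to joint goals. Starting from independent standard Gaussian priors, it draws $\tilde\Theta$ from the posterior and maximizes $U_{n,a}(\tilde\Theta\phi_{n,a})$. One could also maximize $F_{n,a}(\tilde\Theta\phi_{n,a})$.

**Proposition 5.** *Let $A=d=T=2$. Both versions have worst-case regret at least $c\min\{N,\sqrt{MN}\}$, whereas $R^\star\le C\Lambda\sqrt N$.*

*Proof:* Take $\Theta=0$, and give the two actions the features $\mathbf e_1$ and $-\mathbf e_1$. The vectors $(\mathbf e_1^\top\phi_n)y_n$ are independent standard Gaussians, because each sign is chosen before its noise is drawn. Let $Y\sim\mathcal N(0,PI_M)$ be their sum over the first time step. Put $v=Y/\|Y\|$ and $x=\|Y\|/(4P)$.

In the second step, give action 1 the utility $\Phi(v^\top y)$ and action 2 the constant utility $\Phi(x)$. Their expected rewards are $1/2$ and $\Phi(x)$.

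Conditionally on the first step, the sample $v^\top\tilde\Theta\mathbf e_1$ in round $n\in(P,2P]$ is Gaussian with mean $\|Y\|/n\ge2x$. With probability at least $1/2$, both versions therefore score action 1 at $\Phi(\sqrt2x)$ or more, and choose it. The regret is at least $\frac P2\,\mathbb E[\Phi(x)-\frac12]\ge c\min\{P,\sqrt{MP}\}$. The bound on $R^\star$ is Theorem 2. ∎

This is consistent with the theorem of Mandyam et al., which concerns Bayesian regret and sums of single-outcome utilities.

## 6. Discussion

Sharing data among users who set their goals at the same time is effective for any bounded goals. Even with restarts, the regret per decision is $\widetilde O(\sqrt{d/P})$. Sharing data across revisions is different: in the worst case, it improves the rate only after about $\sqrt{MK}$ revisions.

Our results have several limitations. Algorithm 2 establishes what is statistically possible, but it is not computationally efficient. Identity (1) requires Gaussian noise with known covariance. When $A>d$ and $T>\sqrt{Md}$, the additive term in Theorem 1 is absorbed once $N\ge(M+d)^2\sqrt{d/M}$, and we have not determined the rate at all shorter horizons. Finally, the goals in Theorem 4 depend on both $\Theta$ and the pooled data. The rate when each user sees only their own history remains open.

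## Appendix A. Regret with Restarts (Theorem 2)

The layered argument follows Auer (2002) and Chu et al. (2011). The estimator is what removes the polynomial dependence on $M$.

We first record a smoothing bound. Let $U$ take values in $[0,1]$, let $F(\mu)=\mathbb E\,U(\mu+\varsigma\xi)$, and let $v$ be a unit vector. Differentiating the Gaussian density gives

$$|\partial_vF|=\frac{|\mathbb E[(U-\frac12)\,v^\top\xi]|}{\varsigma}\le\frac1{\varsigma\sqrt{2\pi}},\qquad |\partial_v^2F|=\frac{|\mathbb E[(U-\frac12)((v^\top\xi)^2-1)]|}{\varsigma^2}\le\frac1{\varsigma^2}.\tag{2}$$

*Proof:* Fix a time step, and condition on the past and on its $P$ menus. Generate the noise of the rounds in $\Psi_s$ from a separate i.i.d. sequence for each $s$. By induction over rounds, the sequences of levels below $s$ determine which rounds reach level $s$, their active sets on arrival, and the features added to $\Psi_s$. Conditionally on those sequences, level $s$ has a fixed design and independent Gaussian noise.

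Consider an estimate computed at level $s$ for a feature $\phi$, and let $\sigma=\|\phi\|_{V^{-1}}$. Then $\|c\|\le\sigma\le2^{-s}/\gamma\le\frac12$, and

$$X=\sum_jc_jy_j\sim\mathcal N\big(\Theta\phi-\Theta V^{-1}\phi/M,\ \|c\|^2I_M\big).$$

Since $\|\Theta\|_{\rm op}\le\sqrt M$ and $V\succeq I_d/M$, we have $\|\Theta V^{-1}\phi\|/M\le\sigma$. The vector $X+\sqrt{1-\|c\|^2}\,\xi$ has identity covariance, so (2) gives $|\mathbb E\hat r_a-r_n(a)|\le\sigma/2$.

By (2) with $\varsigma^2\ge3/4$, the estimate $\hat r_a$ is a $\frac12$-Lipschitz function of $X$. Gaussian concentration gives $|\hat r_a-\mathbb E\hat r_a|\le\gamma\sigma/2$, except with probability $2\exp(-\gamma^2/2)=1/(SAP^2)$. Hence, with probability at least $1-1/P$, every estimate at every level $s$ has error at most $\gamma\sigma\le2^{-s}$.

On this event an optimal action is never deactivated, and each action that survives level $s$ has gap at most $4\cdot2^{-s}$. A round in $\Psi_s$ thus costs at most $8\cdot2^{-s}$, and a round that passes all levels costs at most $2/P$.

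Each addition to $\Psi_s$ raises $\log\det V$ by at least $\log(1+4^{-s}/\gamma^2)\ge4^{-s}/(2\gamma^2)$. The total increase is at most $d\log(1+PM)\le\Gamma$, so $|\Psi_s|\le2\gamma^24^s\Gamma$. The regret of the step is therefore at most

$$3+8\sum_s\min\{2^{-s}P,\ 2^{s+1}\gamma^2\Gamma\}\le C\gamma\sqrt{P\Gamma}\le C\Lambda\sqrt{dP}.$$

Summing over the $T$ steps proves the theorem. ∎

## Appendix B. Regret with Virtual Outcomes (Theorem 3a)

Write $u_n=u_{n,a_n}$. Since $\sum_n\log(1+u_n)=\log\det V_{N+1}\le\Gamma$ and $u_n\le1$,

$$\sum_n\frac{u_n}{1+u_n}\le\Gamma,\qquad\sum_nu_n\le2\Gamma.\tag{3}$$

Also $w_{n,a}\le2u_{n,a}+1/N$, so Cauchy–Schwarz gives

$$\sum_nb_{n,a_n}\le2\beta\sqrt{N(4\Gamma+1)}\le5\Lambda(MK)^{1/4}\sqrt{dN}.\tag{4}$$

The next lemma is the main step. It holds however the actions are selected.

**Lemma 6.** *There is a random expert $e^\star$ with $\mathbb E\log(1/\pi(e^\star))\le H$ whose recommendations $a_n^\circ=a_n^{e^\star}$ satisfy, in every round,*

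$$r_n(a_n^\circ)+b_{n,a_n^\circ}\ge\max_ar_n(a).\tag{5}$$

*Proof:* Fix the realized history. In round $n$, let

$$\mathsf P_w=\bigotimes_{j=1-d}^{n-1}\mathcal N(\Theta\phi_j,I_M/w).$$

The coefficients defining $g_{n,a}$ satisfy $\sum_jc_j\phi_j=\phi_{n,a}$ and $\|c\|^2=u_{n,a}$. By (1),

$$\int g_{n,a}\,d\mathsf P_{w_{n,a}}=r_n(a).$$

This holds for every history, regardless of how the menu was chosen.

We build $e^\star$ round by round. While its current prediction for some action $a$ has error greater than $\alpha_{n,a}$, append and apply the correction $(n,a,s)$, where $s$ is the sign of $r_n(a)$ minus the prediction. Drop the subscripts, and let $\mathsf Q'$ be the corrected distribution. Hoeffding's lemma gives

$$\begin{aligned}\mathrm{KL}(\mathsf P\|\mathsf Q')-\mathrm{KL}(\mathsf P\|\mathsf Q)&=-4s\alpha\int g\,d\mathsf P+\log\int\exp(4s\alpha g)\,d\mathsf Q\\&\le-4s\alpha\Big(\int g\,d\mathsf P-\int g\,d\mathsf Q\Big)+2\alpha^2\\&\le-2\alpha^2=-2\beta^2w.\end{aligned}$$

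At scale $w$, the divergence starts at $\frac w2\|\Theta\|_F^2$. Step 5 of round $n$ adds exactly $\frac w2\|(\hat\Theta_n-\Theta)\phi_n\|^2$. The divergence is nonnegative, so the construction terminates, and each scale receives at most $\mathcal E/(4\beta^2)$ corrections, where

$$\mathcal E=\|\Theta\|_F^2+\sum_n\|(\hat\Theta_n-\Theta)\phi_n\|^2.$$

After the corrections of round $n$, every prediction is within its tolerance. Therefore

$$\max_ar_n(a)\le\hat r_n^{e^\star}(a_n^\circ)+\alpha_{n,a_n^\circ}\le r_n(a_n^\circ)+2\alpha_{n,a_n^\circ}.$$

Rewards lie in $[0,1]$, so (5) follows.

It remains to bound $\mathbb E\mathcal E$. Fix a row $\theta_m$ of $\Theta$, and let $x_n$ be the corresponding row of $\hat\Theta_n-\Theta$, written as a column. Then $V_nx_n=-\theta_m+\sum_{j=1}^{n-1}\varepsilon_{j,m}\phi_j$. The Sherman–Morrison formula gives

$$\mathbb E\big[\|x_{n+1}\|_{V_{n+1}}^2\mid\text{past},\phi_n\big]=\|x_n\|_{V_n}^2-\frac{(\phi_n^\top x_n)^2}{1+u_n}+\frac{u_n}{1+u_n}.$$

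Telescoping, with $\|x_1\|_{V_1}\le1$ and (3), yields $\mathbb E\sum_n(\phi_n^\top x_n)^2\le2(1+\Gamma)$. Summing over rows gives $\mathbb E\mathcal E\le M(3+2\Gamma)\le5M\Gamma$. Finally, $|\mathcal W|\le2\Lambda$, so

$$\mathbb E\log\frac1{\pi(e^\star)}\le1+\Lambda\,\mathbb E|e^\star|\le1+\Lambda\cdot2\Lambda\cdot\frac{5M\Gamma}{4\beta^2}=1+\tfrac52d\Lambda^2\sqrt{M/K}\le H.\qquad∎$$

*Proof of Theorem 3(a):* We give Neu's (2015) argument in a form that allows a random comparator. Let $\bar\ell_{n,a}=1-\frac12(r_n(a)+b_{n,a})$. Let $\mathbb E_n$ condition on the past and the current menu, and let $W_n$ be the total weight before round $n$.

We have $\mathbb E_n\hat\ell_{n,a}=p_{n,a}\bar\ell_{n,a}/(p_{n,a}+\eta)$. Hence

$$\mathbb E_n\langle p_n,\hat\ell_n\rangle\ge\langle p_n,\bar\ell_n\rangle-\eta A,\qquad\mathbb E_n\sum_ap_{n,a}\hat\ell_{n,a}^2\le A.$$

Using $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, we obtain

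$$\mathbb E_n\log(W_{n+1}/W_n)\le-\eta\langle p_n,\bar\ell_n\rangle+\tfrac32\eta^2A.\tag{6}$$

For an action with $p_{n,a}>0$, put $x=\eta\ell_n\mathbf 1\{a_n=a\}/p_{n,a}$. Then $\eta\hat\ell_{n,a}\le x/(1+x)\le\log(1+x)$, so $\mathbb E_n\exp(\eta\hat\ell_{n,a})\le\exp(\eta\bar\ell_{n,a})$. It follows that

$$X=\sum_e\pi(e)\exp\Big(\eta\sum_n(\hat\ell_{n,a_n^e}-\bar\ell_{n,a_n^e})\Big)$$

satisfies $\mathbb EX\le1$, and thus $\mathbb E\log X\le0$. Keeping only the term $e^\star$ in $W_{N+1}$ and in $X$ gives

$$\log W_{N+1}+\log X\ge2\log\pi(e^\star)-\eta\sum_n\bar\ell_{n,a_n^\circ}.$$

Taking expectations and using (6) with $W_1=1$,

$$\mathbb E\sum_n(\bar\ell_{n,a_n}-\bar\ell_{n,a_n^\circ})\le\frac{2H}\eta+\frac32\eta AN=\frac72\sqrt{HAN}.$$

By (5), the regret of round $n$ is at most $2(\bar\ell_{n,a_n}-\bar\ell_{n,a_n^\circ})+b_{n,a_n}$. Since $\sqrt{HAN}=2\Lambda(MA)^{1/4}\sqrt{dN}$, adding (4) proves the claim. ∎

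## Appendix C. Many Interventions (Theorem 3b)

Here $K=d$. We keep the experts, and replace Steps 3 and 4 by a linear-bandit update applied to a first-order expansion of each goal. We may assume $\eta d\le1/9$. Otherwise $N<9\sqrt{HdN}$, and the claim follows from $R\le N$.

We use two standard results from Lattimore and Szepesvári (2020).

- *Theorem 20.5.* In a scalar linear model with parameter $\theta$ and standard Gaussian noise, with probability at least $1-\delta$ the ridge estimate satisfies $\|\hat\theta_n-\theta\|_{V_n}\le\|\theta\|+\sqrt{2\log(1/\delta)+\log\det V_n}$ for all $n$.
- *Theorem 21.1 (Kiefer–Wolfowitz).* Every finite set of vectors $\phi_a\in\mathbb R^d$ has a distribution $\nu$ whose second-moment matrix $\Sigma_\nu$ has range equal to their span and satisfies $\max_a\phi_a^\top\Sigma_\nu^+\phi_a\le d$.

*Proof:* Let $\Delta_n=\Theta-\hat\Theta_n$ and $\kappa=36(M+\Gamma)$. Apply the first result to $v^\top y_n$, for each $v$ in a $\frac12$-net of the unit sphere of size at most $5^M$, with $\delta=5^{-M}/N$. Since $\|\Theta^\top v\|\le\sqrt M$, with probability at least $1-1/N$ we have

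$$\|\Delta_n\phi_{n,a}\|^2\le\kappa u_{n,a}\quad\text{for all }n,a.\tag{7}$$

**The update.** If some action has $\kappa u_{n,a}>1$, play it and leave the weights unchanged. By (3), there are at most $2\kappa\Gamma$ such *forced* rounds.

In any other round, drop the index $n$ from menu quantities. Let $q_a$ be the fraction of the weight recommending $a$, let $\nu$ be a Kiefer–Wolfowitz distribution for the menu, and draw $a_n$ from $p=(1-\eta d)q+\eta d\,\nu$. Define

$$\Sigma=\sum_ap_a\phi_a\phi_a^\top,\qquad\lambda_a=\phi_a^\top\Sigma^+\phi_a,\qquad X_a=\phi_a^\top\Sigma^+\phi_{a_n},\qquad v_a=\nabla F_a(\hat\Theta_n\phi_a),$$

$$\hat f_a=F_a(\hat\Theta_n\phi_a)+X_a\,v_a^\top(y_n-\hat\Theta_n\phi_{a_n})+b_a+\kappa u_a/2 .$$

Multiply the weight of each expert recommending $a$ by $\exp(\eta\hat f_a+3\eta^2\lambda_a)$. The choice of $p$ gives

$$\lambda_a\le1/\eta,\qquad|X_a|\le1/\eta,\qquad\mathbb E_nX_a^2=\lambda_a,\qquad\sum_aq_a\lambda_a\le2d.$$

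**One round.** Call a round *regular* if it is not forced and the inequality in (7) has held up to and including that round. This is determined before the action is drawn. Rounds that are neither forced nor regular come after all regular rounds, and they cost at most 1 in expectation.

In a regular round, $\|\Delta_n\phi_a\|^2\le\kappa u_a\le1$, and $\|v_a\|\le1$ by (2). Since $\mathbb E_n[X_a\phi_{a_n}]=\phi_a$,

$$f_a:=\mathbb E_n\hat f_a=F_a(\hat\Theta_n\phi_a)+v_a^\top\Delta_n\phi_a+b_a+\kappa u_a/2.$$

Taylor's theorem and (2) give

$$0\le r_n(a)+b_a\le f_a\le r_n(a)+b_a+\kappa u_a\le3.\tag{8}$$

Let $Y=X_av_a^\top\Delta_n\phi_{a_n}$, so that $|Y|\le|X_a|$ and $\hat f_a-f_a=Y-\mathbb E_nY+X_av_a^\top\varepsilon_n$. Integrate out $\varepsilon_n$, and use $\exp(z)\le1+z+z^2$ for $z\le3/2$. This gives

$$\mathbb E_n\exp\big(\pm\eta(\hat f_a-f_a)\big)\le\exp(\mp\eta\,\mathbb E_nY)\;\mathbb E_n\exp\big(\pm\eta Y+\eta^2X_a^2/2\big)\le\exp(3\eta^2\lambda_a).\tag{9}$$

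Note that $\eta f_a+6\eta^2\lambda_a\le9\eta\le1$, and that $\langle q,f\rangle\le\langle p,f\rangle+3\eta d$. By Jensen's inequality and (9),

$$\mathbb E_n\log\frac{W_{n+1}}{W_n}\le\log\sum_aq_a\exp(\eta f_a+6\eta^2\lambda_a)\le\eta\langle q,f\rangle+12\eta^2d+81\eta^2\le\eta\langle p,f\rangle+96\eta^2d .$$

**Summation.** All sums over $n$ below run over regular rounds. By the other sign in (9),

$$X=\sum_e\pi(e)\exp\sum_n\big(\eta f_{n,a_n^e}-\eta\hat f_{n,a_n^e}-3\eta^2\lambda_{n,a_n^e}\big)$$

has mean at most one. Let $W$ be the total weight after the last regular round. Keeping only the term $e^\star$ gives $\log W+\log X\ge2\log\pi(e^\star)+\eta\sum_nf_{n,a_n^\circ}$. Therefore

$$\mathbb E\sum_n(f_{n,a_n^\circ}-f_{n,a_n})\le\frac{2H}\eta+96\eta dN=98\sqrt{HdN}.$$

By (5) and (8), a regular round costs at most $f_{n,a_n^\circ}-f_{n,a_n}+b_{n,a_n}+\kappa u_n$. Using (3) and (4),

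$$R\le98\sqrt{HdN}+5\Lambda(Md)^{1/4}\sqrt{dN}+4\kappa\Gamma+1,$$

which has the stated order. ∎

## Appendix D. Lower Bound (Theorem 4)

We cut $\Theta$ into small pieces. At each revision, one action's goal is aligned with the posterior error on one piece, and the other actions receive decoy goals with the same distribution. Only that piece is used up, so the construction can be repeated. We start with a standard testing bound.

**Lemma 7.** *Fix a sequence of menus, a set $\mathcal S$ of rounds, a set $\mathcal L$ of at least two actions, and parameters $\Theta^0$ and $(\Theta^a)_{a\in\mathcal L}$. Suppose that $\sum_{a\in\mathcal L}\|(\Theta^a-\Theta^0)\phi\|^2$ is at most $\chi$ for every feature offered in $\mathcal S$, and is zero for every feature offered outside $\mathcal S$. Suppose also that $|\mathcal S|\chi\le|\mathcal L|/4$. If $a^*$ is uniform on $\mathcal L$ and the parameter is $\Theta^{a^*}$, then any learner fails to play $a^*$ in at least $|\mathcal S|/4$ rounds of $\mathcal S$ in expectation.*

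*Proof:* Let $\mathbb P_a$ be the law of the interaction under $\Theta^a$. By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$ is at most $|\mathcal S|\chi/(2|\mathcal L|)\le1/8$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/4$. The expected fraction of $\mathcal S$ in which $a^*$ is played is thus at most $1/|\mathcal L|+1/4\le3/4$. ∎

We also use the fact that a binomial variable $Z$ with mean $\mu\ge1$ satisfies

$$\mathbb E[Z\mathbf 1\{Z\le4\mu\}]\ge\mu-\frac{\mathbb EZ^2}{4\mu}\ge\frac\mu2.\tag{10}$$

*Proof of Theorem 4:* Round $d$ and $K$ down to powers of two, and replace $M$ by $\min\{M,N^2\}$. This changes $\mathcal R$ by at most a constant factor. Unused entries of $\Theta$ are zero, and unused actions have feature zero and utility zero. We bound the average regret over random instances, so we may take the learner to be deterministic. Put

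$$L=\log(2K),\qquad T_*=\min\{T,\sqrt{MK},N/d\},\qquad\text{so that}\quad\mathcal R=\sqrt{dNT_*}.$$

Split the columns of $\Theta$ into $G=d/K$ groups of $K$. Each round's context is an independent, uniformly random group. The *default feature* of action $a\in[K]$ is the basis vector of that group's $a$th column.

**Step 1: small $T_*$.** Use default features and the utility $\mathbf 1\{y_1\ge0\}$. In each group, choose one column uniformly and set its first entry to $\delta=\sqrt{d/(16N)}$. All other entries are zero. The first row has norm at most one because $N\ge d^2$.

Fix a group, and condition on the contexts and on the choices in the other groups. Lemma 7 applies with $\chi=\delta^2$ whenever the group occurs at most $4N/G$ times. Each failure costs at least $\Phi(\delta)-\frac12\ge\delta/3$. By (10), the total regret is at least $N\delta/24=\sqrt{dN}/96$.

This proves the theorem when $T_*\le C_1L^2$, for any absolute constant $C_1$. From now on, assume $T_*>C_1L^2$ with $C_1$ sufficiently large.

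**Step 2: pieces and episodes.** Let $B$ be the largest power of two not exceeding $T_*/(300L)$. Then $B/L\ge C_1/600$. Give the entries of $\Theta$ independent $\mathcal N(0,\tau^2)$ priors, where $\tau^2=d/(16N)$. Note that $B\tau^2\le1$. We restore the norm constraint in Step 6.

Set $(h,k)=(B,1)$ if $B\le M$, and $(h,k)=(1,B)$ otherwise. Since $B\le\sqrt{MK}$, the second case implies $B\le K$, so $k$ always divides $K$. Cut each group into *strips* of $k$ columns. In each strip, mark $\lfloor M/h\rfloor$ disjoint *pieces* of size $h\times k$. Each piece is a single row or column segment with $B$ entries.

Use $J=\lfloor T_*\rfloor$ episodes of $\lfloor T/J\rfloor$ time steps each, with zero utilities in any remaining steps. The expected number $\mu$ of occurrences of a group in an episode satisfies

$$1\le\frac N{2JG}\le\mu\le\frac N{JG}.$$

Each episode will *spend* at most one piece per group, and every feature will be supported in a single strip. At the start of an episode, call a strip *live* if it has an unspent piece and has been played at most $16Nk/d$ times.

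At most a $1/16$ fraction of the $d/k$ strips have been played more often than this. At most $2hGJ/M$ strips have no unspent piece, which is a fraction $2BJ/(MK)\le1/16$. Call a group *active* if at least three quarters of its strips are live. Then at least $G/2$ groups are active.

**Step 3: the goals.** Let $\mathcal G$ record the interaction before the episode, together with all earlier matrices $D_a$ and indices $a^*$ defined below. We maintain the following property. Given $\mathcal G$, spent pieces are known, and unspent pieces are independent Gaussians with independent rows of covariance

$$\Omega=\Big(\tau^{-2}I_k+\sum_j\phi_j\phi_j^\top\Big)^{-1}.$$

Here the sum runs over earlier plays in the piece's strip, restricted to that strip. In a live strip,

$$\Omega\preceq\tau^2I_k,\qquad\operatorname{tr}\Omega\ge k^2/\operatorname{tr}\Omega^{-1}\ge k\tau^2/2.\tag{11}$$

Let $\bar\Theta=\mathbb E[\Theta\mid\mathcal G]$. In each active group, let $\mathcal L$ be the set of actions whose columns lie in live strips, so that $|\mathcal L|\ge\max\{2,3K/4\}$. Associate with each $a\in\mathcal L$ the first unspent piece of its strip.

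Choose $a^*$ uniformly from $\mathcal L$. Let $D_{a^*}$ be the restriction of $\Theta-\bar\Theta$ to its piece, and declare that piece spent. For every other $a\in\mathcal L$, draw $D_a$ independently from the centered posterior of its piece.

Regard each $D_a$ as an $M\times d$ matrix. It has rank one, so $D_a=\|D_a\|_Fv_a\phi_a^\top$ for unit vectors $v_a$ and $\phi_a$. When $k=1$, take $\phi_a$ to be the default feature. Throughout the episode, whenever this group is the context, action $a$ has feature $\phi_a$ and utility

$$U_a(y)=\mathbf 1\{v_a^\top(y-\bar\Theta\phi_a)\ge0\}.$$

Its expected reward is $\Phi(v_a^\top(\Theta-\bar\Theta)\phi_a)$. All remaining actions have default features and zero utility. If $M\ge K$, then $k=1$, so the feature map never changes.

Given $\mathcal G$, the same joint law can be generated in a second way:

1. Draw $\Theta^0$ from the posterior.
2. Draw *all* the $D_a$ independently from their centered posteriors.
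3. In each active group, choose $a^*$ uniformly and overwrite its piece of $\Theta^0$ with the corresponding entries of $\bar\Theta+D_{a^*}$.

In this description the menus are independent of the indices $a^*$. The pieces that are not overwritten are independent of all $D_a$ and $a^*$. The likelihood of the new outcomes factors over rows and strips, so the posterior property holds again at the next episode.

**Step 4: a good event.** Fix an active group and use the second description. For each live strip, let $D^0$ be the restriction of $\Theta^0-\bar\Theta$ to the associated piece. These matrices and the $D_a$ form a family $\mathcal D$ of at most $2K$ independent Gaussian matrices.

We claim that, with probability at least $1/2$, all $D\in\mathcal D$ satisfy

$$B\tau^2/4\le\|D\|_F^2\le2B\tau^2,\tag{12}$$

and all $a\in\mathcal L$ and $D\in\mathcal D\setminus\{D_a\}$ satisfy

$$|v_a^\top D\phi_a|\le4\tau\sqrt L,\qquad\|D\phi_a\|\le\tau(\sqrt h+4\sqrt L)\le5\tau\sqrt{hL}.\tag{13}$$

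By (11), $\|D\|_F^2$ is a weighted sum of $B$ independent $\chi_1^2$ variables. Its weights are at most $\tau^2$, and its mean lies in $[B\tau^2/2,B\tau^2]$. Bernstein's inequality shows that (12) fails with probability at most $4K\exp(-cB)$, which is below $1/4$ for large $C_1$. For (13), condition on $D_a$ and apply Gaussian concentration to $D$. The total failure probability is at most $6K^2\exp(-8L)<1/4$. This proves the claim.

**Step 5: regret in one episode.** Condition on $\mathcal G$, on $\Theta^0$, on all the $D_a$, on the contexts, and on the indices $a^*$ of the other groups. Absorb the other groups' overwrites into $\Theta^0$. Let $\Theta^a$ be the parameter that results when $a^*=a$, and let $\mathcal S$ be this group's rounds in the episode. Assume (12) and (13).

Under $\Theta^a$, action $a$ has reward at least $\Phi(\tau\sqrt B/2)$. For large $C_1$, every other action has reward at most $\Phi(4\tau\sqrt L)\le\Phi(\tau\sqrt B/4)$. Since $\tau\sqrt B\le1$, the gap is at least $\tau\sqrt B/12$.

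For $a'\in\mathcal L$, only the $k$ actions in the strip of $a'$ contribute to the following sum. For each of them, $\Theta^a-\Theta^0=D_a-D^0$. Hence

$$\sum_{a\in\mathcal L}\|(\Theta^a-\Theta^0)\phi_{a'}\|^2\le2\|D_{a'}\|_F^2+4k\cdot25\tau^2hL\le104B\tau^2L=:\chi .$$

For every other feature, the sum is zero. If $|\mathcal S|\le4\mu$, then, using $J\ge T_*/2$,

$$|\mathcal S|\chi\le\frac{26KBL}J\le\frac{52K}{300}\le\frac{|\mathcal L|}4,$$

so Lemma 7 applies. The contexts are independent of $\mathcal D$. By (10) and Step 4, the expected regret of this group in this episode is at least

$$\frac12\cdot\frac\mu2\cdot\frac14\cdot\frac{\tau\sqrt B}{12}=\frac{\mu\tau\sqrt B}{192}.$$

Summing over $J$ episodes and at least $G/2$ active groups, the average regret is at least

$$\frac{N\tau\sqrt B}{768}=\frac{\sqrt{dNB}}{3072}\ge c\sqrt{dNT_*/L}.\tag{14}$$

**Step 6: the norm constraint.** Since $d\le\sqrt N\le N/d$, a row of $\Theta$ has norm greater than one with probability

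$$\mathbb P(\chi_d^2>16N/d)\le2^{d/2}\exp(-4N/d)\le\exp(-3\sqrt N).$$

There are at most $N^2$ rows, and the regret is at most $N$. Inadmissible parameters therefore contribute at most $N^3\exp(-3\sqrt N)<1$ to the average regret. For large $C_1$, the bound $\sqrt{dNB}/3072$ in (14) is at least 2. So some admissible $\Theta$ has regret at least half of (14), under the menu rule given by the first description in Step 3. That rule changes the goals only at the start of a time step, as required. ∎
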